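\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,float}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Stochastic Saddle-Point Problems on Arbitrary Convex Bodies
with a Nearly Linear Number of Inexact Function Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Saddle Points from a Nearly Linear Number of Inexact Values}
\institute{}
\maketitle

\begin{abstract}
We study a stochastic saddle-point problem on two known convex bodies of dimension at most $n$. Every realization of the objective is convex-concave with values in $[0,1]$. The oracle returns function values at feasible points only, and it may be called several times with the same realization. Its answers are corrupted by an arbitrary bounded function of the point and the realization. We prove that expected duality gap $\eps$ is reached with $\widetilde O(n/\eps^2)$ calls when the corruption is at most $\eps^2/n$ divided by a power of $\log(n/\eps)$. Published bounds for general bodies are at least quadratic in $n$, even for minimization. In the worst case over bodies, both the number of calls and the noise level depend optimally on $n$, up to logarithms. We bound the number of oracle calls, not the arithmetic cost.
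\end{abstract}

\section{Introduction}

Suppose that only function values are available for the convex-concave problem
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\Y}\varphi(x,y),\qquad
\varphi(x,y)=\E\,\varphi(x,y,\xi).
\end{equation}
Beznosikov, Sadiev and Gasnikov \cite{BSG} raised three questions about this setting. Must each gradient be paid for with about $n$ function values? How large a deterministic error in these values can be tolerated? What is lost when the function exists only on the feasible set?

Their method combines mirror descent with the two-point estimate of \cite{Duchi,Shamir}. On a simplex it replaces the factor $n$ by a logarithmic one, provided that the Euclidean Lipschitz constant is small. Other geometries are less favourable. For a function on $[-1,1]^n$ that is $1$-Lipschitz in the $\ell_\infty$-norm, their analysis gives $n^2/\eps^2$ calls, and with feasible queries it tolerates noise $\eps^2/n^2$. The noise level was improved in \cite{Dvinskikh}. The number of calls remains quadratic there, and also in the bound for arbitrary norms recorded in \cite{Dorn}.

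For minimization on an arbitrary body, $\widetilde O(n^2)$ exact values suffice \cite{Protasov,LSV}. Noise of order $\eps/n$ can be tolerated at the cost of $\widetilde O(n^{4.5})$ values \cite{Belloni}; see \cite{RL} for the noise threshold on the Euclidean ball. On that ball, $\widetilde\Omega(n\min\{n,\eps^{-2}\})$ values are necessary even without noise \cite{Zhang}.

\subsection{Our contributions}

We address the three questions with one method. Let $\X,\Y$ be any convex bodies of dimension at most $n$, and let every realization be convex-concave with values in $[0,1]$. Theorem~\ref{th_main} gives expected duality gap $\eps$ with
\[
O\Big(\frac{n}{\eps^2}\log^{14}\frac n\eps\Big)\ \text{ feasible queries under noise }\
\frac{c\,\eps^2}{n\log^{8}(n/\eps)} .
\]
We have not optimized the logarithms. The number of calls is optimal up to logarithms on the Euclidean ball for $\eps\ge n^{-1/2}$. On the simplex, no method with polynomially many feasible queries tolerates noise above order $\eps\log n/n$ (Section~\ref{sec:opt}).

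\begin{table}[H]\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Method & Problem & Set & Calls & Noise\\\hline
\cite{BSG} & saddle point & cube & $n^2/\eps^2$ & $\eps^2/n^2$\\
\cite{Dvinskikh} & saddle point & cube and a neighbourhood & $n^2/\eps^2$ & $\eps^2/n$\\
\cite{Protasov} & minimization & any body & $n^2$ & $0$\\
\cite{Belloni} & minimization & any body & $n^{4.5}$ & $\eps/n$\\\hline
Theorem~\ref{th_main} & saddle point & any two bodies & $n/\eps^2$ & $\eps^2/n$\\\hline
\end{tabular}
\caption{Bounds up to logarithms. The first two rows are specialized to $\ell_\infty$-Lipschitz functions on the cube and use two values per realization.}
\end{table}

Our method queries each realization $O(\log^2(n/\eps))$ times on average, but occasionally about $n$ times. Its auxiliary computations involve nets of exponential size. It does not replace the logarithmic bound of \cite{BSG} where that bound applies.

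The method is mirror descent with the entropic barrier \cite{BE}, with queries adapted to the barrier as in \cite{AHR}. The proof overcomes three obstacles.

\emph{Cost of a gradient.} By a theorem of Bizeul and Klartag \cite{BK}, the possible gradients form a set of logarithmic Gaussian width in the local norm of the barrier. We apply compressed sensing \cite{Vershynin} to this set and remove the bias by the multilevel device of \cite{RG}. For sparse or compressible gradients, compressed sensing was used in \cite{Wang,Cai}; on the cube our estimate plays the role of $\ell_1$-sampling \cite{MW}. The estimate is occasionally very large. We control these steps by a Bernstein-type inequality for log-concave measures (Lemma~\ref{lem:bern}).

\emph{Noise.} Compressed sensing needs short finite differences, and these amplify the noise. Convex functions are nearly affine near random points, as used in \cite{LSV}. We choose the length of the differences by a stopping rule along a random walk. Optional stopping then shows that the bias is that of \emph{long} differences (Lemma~\ref{lem:scale}). Negative Bregman terms absorb this bias, in the spirit of \cite{LLWZ}.

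\emph{Duality gap.} The auxiliary sequence that bounds the gap in \cite{BSG} needs an estimate that is small in one fixed norm. Ours is small only in the current local norm, so mirror descent gives a guarantee only against points fixed in advance. We recover the full gap by recursive regularization \cite{AZ,BGM}. A Euclidean regularizer suffices in every geometry, because our guarantee does not depend on its size.

\section{Notation and Definitions}

Below, $C,c>0$ are absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball. The letters $\gamma$ and $a$, with or without indices, denote independent standard Gaussian vectors. For a convex body $K$ with $0$ in its interior, $\|x\|_K=\inf\{t>0:x\in tK\}$, and $K^\circ$ is the polar body. A measure is \emph{isotropic} if it has mean $0$ and identity covariance. Facts A--D are collected in the Appendix.

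\begin{definition}[Entropic prox-function]
Let $K\subset\R^n$ be a convex body with barycenter $0$, and let $U$ be uniform on $K$. Put
\[
d(z)=\sup_\theta\big\{\la\theta,z\ra-\log\E e^{\la\theta,U\ra}\big\},\qquad
V_z(u)=d(u)-d(z)-\la\nabla d(z),u-z\ra .
\]
\end{definition}
By \cite{BE}, $d$ is a self-concordant barrier for $K$, with $d(0)=0$ and $\nabla d(0)=0$. For an interior point $z$, let $\mu_z$ be the probability measure on $K$ with density proportional to $e^{\la\nabla d(z),x\ra}$. It has mean $z$ and covariance $\Sigma_z=\nabla^2d(z)^{-1}$.

\begin{definition}[Local coordinates]
The local coordinates of $u$ at $z$ are $\Sigma_z^{-1/2}(u-z)$. The local norm is $|h|_z=|\Sigma_z^{-1/2}h|$.
\end{definition}
In these coordinates $\mu=\mu_z$ is isotropic and log-concave, and
\begin{equation}\label{local}
B\subset K,\qquad \E\|\gamma\|_K\le C\log n .
\end{equation}
The inclusion is the Dikin ellipsoid property. The inequality is Fact~A, since $\|\cdot\|_K\le1$ on the support of $\mu$. We write $\Lambda(u)=\log\int e^{\la u,x\ra}d\mu(x)$. Its Legendre transform $\Lambda^*$ is $V_z$ written in local coordinates.

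\begin{definition}[Reduced set]
As in \cite{BSG}, we work on a shrunken set, here $K^\alpha=(1-\alpha)K$.
\end{definition}

\section{Main Result}

\subsection{Non-smooth saddle-point problem}

Let $\X,\Y$ be known convex bodies of dimension at most $n$, where $n\ge2$. After adding dummy coordinates and translating, we may assume that both have dimension $n$ and barycenter $0$. We make two assumptions.
\begin{enumerate}
\item[(A1)] For each $\xi$, the function $\varphi(\cdot,\cdot,\xi):\X\times\Y\to[0,1]$ is continuous, convex in $x$ and concave in $y$.
\item[(A2)] We can draw independent copies of $\xi$. For a drawn copy, we can ask for $\varphi(x,y,\xi)+\delta(x,y,\xi)$ at adaptively chosen points of $\X\times\Y$. Each value costs one call. Here $\delta$ is an unknown bounded function, fixed in advance.
\end{enumerate}
All functions and selections are taken measurable. The error of a pair is
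\[
\eps_{sad}(\hat x,\hat y)=\max_{y\in\Y}\varphi(\hat x,y)-\min_{x\in\X}\varphi(x,\hat y).
\]

We may assume that $\eps$ is below a small absolute constant, since this affects only the constants in Theorem~\ref{th_main}. Thus $\ell=\log(n/\eps)$ is large. Until that theorem, $\alpha\in[\eps,1/2]$ and
\begin{equation}\label{param}
\tau=\frac{\eps}{\ell^2},\qquad \omega=\frac{\eps}{n\ell^4},\qquad
\kappa=8\omega,\qquad |\delta|\le\Delta:=\tau\omega .
\end{equation}
In Algorithm~\ref{alg}, $\mathrm{Grad}(f,z)$ is the gradient estimate of Section~\ref{sec:grad}. Each player uses the prox-function of its own body.

\begin{algorithm}[H]
\caption{Entropic gradient-free mirror descent}\label{alg}
\begin{algorithmic}
\State {\bf Input:} $\eps$, $\alpha$, and a known continuous convex function $\psi$ on $\X$.
\State Let $\eta=c\eps/\ell^8$, $T=\lceil Cn\ell^9/\eps^2\rceil$, $x_1=0$, $y_1=0$.
\For{$t=1,\dots,T$}
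\State Draw $\xi_t$.
\State $v_t^x=\mathrm{Grad}(\varphi(\cdot,y_t,\xi_t),x_t)$, \quad
$v_t^y=\mathrm{Grad}(1-\varphi(x_t,\cdot,\xi_t),y_t)$.
\State $x_{t+1}=\argmin_{x\in\X^\alpha}\{\eta(\la v_t^x,x\ra+\psi(x)+\kappa d(x))+V_{x_t}(x)\}$.
\State $y_{t+1}=\argmin_{y\in\Y^\alpha}\{\eta(\la v_t^y,y\ra+\kappa d(y))+V_{y_t}(y)\}$.
\EndFor
\State {\bf Output:} $(\bar x,\bar y)=\frac1T\sum_{t=2}^{T+1}(x_t,y_t)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the admissible set}

\begin{lemma}\label{lem:barrier}
For every interior point $z$ of $K$ and every $u\in K$,
\begin{equation}\label{dist}
\la\nabla d(z),z-u\ra\ge-n,\qquad |u-z|_z\le 12n+4\la\nabla d(z),z-u\ra .
\end{equation}
If $z\in K^\alpha$, then also $d(z)\le n\log(1/\alpha)$ and $|u-z|_z\le R:=20n^2/\alpha$.
\end{lemma}
\begin{proof}
Let $\theta=\nabla d(z)$ and $b=\la\theta,z-u\ra$. For $A\subset K$ and $0<s<1$, a change of variables gives
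\begin{equation}\label{homothety}
\mu_z((1-s)A+su)=(1-s)^n\int_Ae^{s\la\theta,u-x\ra}d\mu_z(x).
\end{equation}
For $A=K$, Jensen's inequality gives $1\ge(1-s)^ne^{-sb}$. Letting $s\to0$ yields $b\ge-n$. This holds for all points of $K$, so $\la\theta,u-x\ra\ge-b-n$ for $x\in K$.

Choose an affine function $\zeta$ with mean $0$ and variance $1$ under $\mu_z$ such that $\zeta(u)=|u-z|_z$. Take $A=\{x\in K:\zeta(x)\ge-2\}$ and $s=1/(3n+b)\le1/4$. Then $\mu_z(A)\ge3/4$, so \eqref{homothety} is at least $\frac34e^{-2sn-s(b+n)}=\frac3{4e}>\frac14$. On $(1-s)A+su$ we have $\zeta\ge s\zeta(u)-2$. Chebyshev's inequality forces $s\zeta(u)\le4$, which proves \eqref{dist}.

If $z\in K^\alpha$, then $z+\alpha K\subset K$. Hence $\E e^{\la\theta',U\ra}\ge\alpha^ne^{\la\theta',z\ra}$ for every $\theta'$, which bounds $d(z)$. The same inclusion and \eqref{dist} give $\la\theta,x\ra\le n/\alpha$ on $K$. Since $-K\subset nK$, we get $b\le(n+n^2)/\alpha$, and the last claim follows. \qed
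\end{proof}

In the next two lemmas we use local coordinates at a point of $K^\alpha$. Thus $\mu$ is isotropic, $K\subset RB$, and $\log(3R)\le C\ell$. We first show that the mean of $\mu$ can be moved at nearly minimal entropy cost while the covariance stays small.

\begin{lemma}\label{lem:flat}
For every interior point $x$ of $K$ there is a log-concave probability measure $\nu$ with mean $x$ such that $\Cov\nu\preceq C\ell^2\,\mathrm{Id}$ and $\KL(\nu\|\mu)\le2\Lambda^*(x)$.
\end{lemma}
\begin{proof}
Let $A=C\ell^2$ with $C$ large. For $\theta\in\R^n$ and $Q\succeq0$ put
\[
Z(y)=\int e^{\la\theta,w-x\ra-\la Q(w-y),w-y\ra}d\mu(w),\qquad
D(\theta,Q)=-\log Z(x)-A\Tr Q .
\]
Choose $0<r\le1/3$ with $x+3rB\subset K$. Restricting the integral to the ball of radius $r$ centered at $x+2r\theta/|\theta|$ gives $D\le\mathrm{const}-r|\theta|-(A-1)\Tr Q$. So $D$ has a maximizer $(\theta,Q)$.

Let $\nu$ be the normalized measure under the integral $Z(x)$. It is log-concave. The optimality conditions say that $\nu$ has mean $x$, that $\Cov\nu\preceq A\,\mathrm{Id}$, and that $\Cov\nu$ acts as multiplication by $A$ on the range $E$ of $Q$. Consequently $\KL(\nu\|\mu)=D(\theta,Q)$. We bound this number from both sides in terms of $k=\dim E$.

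By Pr\'ekopa's theorem $Z$ is log-concave. Also $\nabla Z(x)=0$, so $x$ maximizes $Z$. The measure $e^{\la\theta,w-x\ra}d\mu$ has mass at least $e^{-\Lambda^*(x)}$. Its projection to $E$ is covered by $(3R)^k$ unit balls. Let $y$ be the center of the heaviest one. Then $Z(x)\ge Z(y)\ge e^{-\Lambda^*(x)-\Tr Q}(3R)^{-k}$, so
\begin{equation}\label{klup}
\KL(\nu\|\mu)\le\Lambda^*(x)+k\log(3R).
\end{equation}

We may assume $k\ge1$. Let $e^{-W}$ be the density of the marginal $\mu_E$, let $W_0=\min W$, and let $h$ be the differential entropy of $\nu_E$. Fact~B and the Gaussian upper bound on entropy give
\[
|W_0|\le C'k,\qquad |h-k\log\sqrt A|\le C'k,
\]
with $C'$ independent of $A$. For $0<s<1$, convexity of $W$ and a homothety centered at its minimizer give $\int e^{-s(W-W_0)}\le s^{-k}e^{W_0}$. By Gibbs' inequality,
\[
h\le s\,\E_{\nu_E}(W-W_0)+k\log(1/s)+W_0 .
\]
Taking $s=e^{2C'+1}/\sqrt A$ yields $\E_{\nu_E}(W-W_0)\ge k/s$. Therefore
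\[
\KL(\nu\|\mu)\ge\KL(\nu_E\|\mu_E)=\E_{\nu_E}W-h
\ge k\big(1/s-\log\sqrt A-2C'\big).
\]
By the choice of $A$, this is at least $2k\log(3R)$. Together with \eqref{klup} it gives $k\log(3R)\le\Lambda^*(x)$, and the lemma follows. \qed
\end{proof}

For a product measure, Bernstein's inequality bounds $\Lambda(u)$ by $C|u|^2$ when $\|u\|_\infty$ is small. The next lemma provides a substitute for the $\ell_\infty$-norm. Its first step adapts the Pajor--Talagrand proof of the dual Sudakov inequality \cite{LT}. Covering estimates of this kind for log-concave measures were proposed in \cite{MMP}.

\begin{lemma}\label{lem:bern}
There is a seminorm $\cN\le|\cdot|$ with $\E\,\cN(\gamma)\le C$ such that
\[
\Lambda(u)\le C\ell^4|u|^2\qquad\text{whenever}\qquad \cN(u)\le c/\ell^3 .
\]
\end{lemma}
\begin{proof}
Let $B_q=\{\Lambda^*\le q\}$, and let $L=C\ell^2$ with $C$ large.

\textbf{Step 1.} We claim that for $q\ge1$, every $L\sqrt q$-separated subset of $B_q$ has at most $e^{4q}$ points. Suppose that $x_1,\dots,x_M$ is such a set with $M=\lfloor e^{4q}\rfloor+1$. Define the seminorm
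\[
\cN_0(w)=\max_{i\ne j}\la w,x_i-x_j\ra/|x_i-x_j| .
\]
Let $\nu_i$ be the measure of Lemma~\ref{lem:flat} for $x_i$. Fact~A and the standard bound for a maximum of Gaussians give
\[
\int\cN_0(w-x_i)\,d\nu_i(w)\le C\log n\cdot\ell\sqrt{\log M}\le L\sqrt q/8 .
\]
The sets $S_i=\{w:\cN_0(w-x_i)<L\sqrt q/2\}$ are disjoint, and $\nu_i(S_i)\ge3/4$. By data processing,
\[
2q\ge\KL(\nu_i\|\mu)\ge\tfrac34\log(1/\mu(S_i))-\log2 .
\]
Hence $\mu(S_i)\ge e^{-4q}$ for every $i$, a contradiction.

\textbf{Step 2.} For $q=1,2,4,\dots$, choose an $(L/\sqrt q)$-net $T_q$ of $B_q/q$ with at most $e^{4q}$ points. Put $T_{1/2}=\{0\}$. Let $H_q$ consist of the normalized nonzero differences $t-t'$, where $t\in T_q$ and $t'\in T_{q/2}$. Define
\[
\cN(u)=\sup_q\ q^{-1/2}\max_{h\in H_q\cup\{0\}}|\la u,h\ra| .
\]
Then $\cN\le|\cdot|$ and $\PP(\cN(\gamma)>t)\le\sum_q2e^{6q-qt^2/2}$. Thus $\E\,\cN(\gamma)\le C$.

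The sets $B_q/q$ decrease in $q$, because $\Lambda^*$ is convex and vanishes at $0$. By Fact~C, $B_1\subset LB$. Let $p$ be a power of two and $x\in B_p$. For $q\le p$, let $t_q\in T_q$ be nearest to $x/p$. Then $|t_q-t_{q/2}|\le3L/\sqrt q$, and telescoping gives
\begin{equation}\label{chain}
\la u,x\ra\le3Lp(1+\log_2p)\,\cN(u)+L\sqrt p\,|u| .
\end{equation}

\textbf{Step 3.} If $|u|\le c_0$, use Fact~C. If $|u|\ge R$, use $\Lambda(u)\le R|u|\le|u|^2$. Otherwise choose a power of two $p\ge1$ with $4L^2|u|^2\le p\le8L^2|u|^2$. Since $\log p\le C\ell$, the assumption on $\cN(u)$ and \eqref{chain} give $\la u,x\ra\le p$ on $B_p$. If $p<\Lambda^*(x)<\infty$, then $px/\Lambda^*(x)\in B_p$, so $\la u,x\ra\le\Lambda^*(x)$. Hence $\Lambda(u)=\sup_x\{\la u,x\ra-\Lambda^*(x)\}\le p$. \qed
\end{proof}

\subsection{Estimation of the gradient}\label{sec:grad}

Let $f:K\to[0,1]$ be convex, and suppose that we can evaluate $\tilde f$ with $|\tilde f-f|\le\Delta$. We construct a random vector $v$ in local coordinates at $z\in K^\alpha$, and set $\mathrm{Grad}(f,z)=\Sigma_z^{-1/2}v$.

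Define a convex function on $\R^n$ by
\[
\bar f(x)=\inf_{x'\in K}\{f(x')+2\|x-x'\|_K\}.
\]
It satisfies $\bar f(x+h)\le\bar f(x)+2\|h\|_K$, so its subgradients lie in $G=2K^\circ\subset2B$. Clearly $\bar f\le f$ on $K$. Equality holds on $K/2$. Indeed, there $x+K/2\subset K$, so the subgradients of $f$ at $x$ lie in $G$.

For the analysis we redefine $\tilde f=\bar f$ outside $K/2$, and call the resulting process the \emph{idealized run}. Then $|\tilde f-\bar f|\le\Delta$ everywhere. In Theorem~\ref{th_main} we check that a point outside $K/2$ is very unlikely to be needed.

We say that an event is \emph{overwhelming} if it fails with probability at most $(\eps/n)^{C_*}$, where $C_*$ can be made any prescribed constant by enlarging the other constants. This property survives intersections of polynomially many events. The large constants $C_0,C_1,C_2$ below are chosen in this order.

\medskip\noindent\textbf{Stage 1: choice of the scale.}
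Put $\tau_i=2^{-i}\tau$, $\rho=C_0\sqrt\ell$, $w_0=0$ and $w_i=w_{i-1}+\sqrt3\,\tau_i\gamma_i$. For $i=1,2,\dots$, draw $\lceil C_0\ell\rceil$ vectors $a$. Stop if all of them satisfy
\begin{equation}\label{test}
\tilde f(w_i+\rho\tau_ia)+\tilde f(w_i-\rho\tau_ia)-2\tilde f(w_i)\le8\Delta ,
\end{equation}
or if $\tau_i\le\Delta/\ell$. Let $I$ be the stopping index, and put
\[
q(a)=\frac{\tilde f(w_I+\tau_Ia)-\tilde f(w_I)}{\tau_I},\qquad
\sigma=\max\Big\{\frac\Delta{\tau_I},\frac1{\sqrt n}\Big\}.
\]
Note that $I\le C\ell$ and $\sigma\le2\ell$.

\medskip\noindent\textbf{Stage 2: recovery.}
Let $J$ be the largest integer with $2^J\le\max\{1,\sigma^{-2}\}$. For $0\le j\le J$, put $m=2^j$ and $\beta=C_1\ell^{3/2}/\sqrt m$. With fresh vectors $a_1,\dots,a_{2m}$, define
\begin{align*}
p_j&=\argmin_{p\in G}\ \max_{i\le m}|q(a_i)-\la p,a_i\ra|,\\
\tilde g_j&=p_j+\frac1m\sum_{i=m+1}^{2m}\big(q(a_i)-\la p_j,a_i\ra\big)a_i,\\
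\hat g_j&=\argmin_{|g-p_j|\le2\beta}\ \cN(g-\tilde g_j).
\end{align*}
Put $\hat g_{-1}=0$ and $\hat g_{J+1}=\tilde g_J$. For $0\le j\le J+1$, let $D_j=\hat g_j-\hat g_{j-1}$.

\medskip\noindent\textbf{Stage 3: a random level.}
Independently draw $j\ge0$ with probability $2^{-j-1}$. Set $v=2^{j+1}D_j$ if $j\le J+1$ and
\begin{equation}\label{check}
\cN(D_j)\le C_2\ell^22^{-j},\qquad
|D_j|^2\le\begin{cases}C_2\ell^32^{-j},&j\le J,\\ C_2\ell^4n4^{-J},&j=J+1.\end{cases}
\end{equation}
Otherwise set $v=0$. Only the selected $D_j$ is computed. The number of oracle calls is therefore at most
\begin{equation}\label{cost}
C\ell^2+3\min\{2^j,n\}.
\end{equation}

For the analysis, fix $g\in\partial\bar f(w_I)$, and put $g^*=\E_a[q(a)a]$ and $f_\tau(x)=\E\bar f(x+\tau\gamma)$.

\begin{lemma}\label{lem:scale}
Stage 1 has the following properties.
\begin{enumerate}
\item[(i)] $|\E g^*-\nabla f_\tau(0)|\le\omega$.
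\item[(ii)] $\E\sigma^2\le C/n$.
\item[(iii)] On an overwhelming event determined by Stage 1, a fresh vector $a$ satisfies $|q(a)-\la g,a\ra|\le C\sigma$ with overwhelming conditional probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $g_i^*=\E_a[\tilde f(w_i+\tau_ia)a]/\tau_i$. This is the gradient at $w_i$ of the Gaussian smoothing of $\tilde f$ at scale $\tau_i$. Since $\tau_{i-1}^2=3\tau_i^2+\tau_i^2$, the sequence $g_i^*$ is a martingale for the filtration generated by the walk and the tests. The index $I$ is a bounded stopping time, and $g^*=g_I^*$. Hence
\[
\E g^*=g_0^*=\nabla f_\tau(0)+\E\big[(\tilde f-\bar f)(\tau a)\,a\big]/\tau .
\]
The last vector has inner product at most $\Delta/\tau=\omega$ with every unit vector.

(ii) Let $S_i(a)=\bar f(w_i+\tau_ia)+\bar f(w_i-\tau_ia)-2\bar f(w_i)$. This function is nonnegative, even and convex. The left side of \eqref{test} differs from $S_i(\rho a)$ by at most $4\Delta$.

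The function $H(s)=\E\bar f(s\gamma)$ is $C\ell$-Lipschitz by \eqref{local}. For the unstopped walk, $w_i$ is distributed as $s_i\gamma$, where $s_i^2=\tau^2-\tau_i^2\ge3\tau^2/4$ for $i\ge1$. Thus
\[
\E S_i(\rho a)=2H\Big(\sqrt{s_i^2+\rho^2\tau_i^2}\Big)-2H(s_i)\le C\ell^2\tau_i^2/\tau .
\]
If $I>i$, then one of the test vectors at step $i$ has $S_i(\rho a)>4\Delta$. By Markov's inequality and a union bound, $\PP(I>i)\le C\ell^3\tau_i^2/(\tau\Delta)$. Summing over at most $C\ell$ indices, we obtain
\[
\E\frac{\Delta^2}{\tau_I^2}\le4\omega^2+\sum_{i\ge1}\frac{4\Delta^2}{\tau_i^2}\PP(I>i)
\le C\ell^4\omega\le\frac Cn .
\]

(iii) By convexity, $|q(a)-\la g,a\ra|\le(S_I(a)+2\Delta)/\tau_I$. It suffices to show that $S_I(a)\le C\Delta$ is overwhelming.

If $\tau_I\le\Delta/\ell$, this follows from $S_I(a)\le2\tau_I(\|a\|_K+\|-a\|_K)$, from \eqref{local} and from Gaussian concentration. Otherwise the test was passed. Consider the symmetric convex set $P_i=\{a:S_i(\rho a)\le12\Delta\}$. If its Gaussian measure is below $3/4$, the test at step $i$ is passed with probability at most $(3/4)^{C_0\ell}$. So outside a negligible event, $P_I$ has measure at least $3/4$. Then by Fact~D, with conditional probability at least $1-e^{-c\rho^2}$ we have $a\in\rho P_I$, that is, $S_I(a)\le12\Delta$. \qed
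\end{proof}

\begin{lemma}\label{lem:rec}
With overwhelming probability, \eqref{check} holds for all $0\le j\le J+1$.
\end{lemma}
\begin{proof}
Condition on an outcome of Stage 1 as in Lemma~\ref{lem:scale}(iii). Fix $j\le J$. Note that $m\le n$ and $\sigma\le2\ell/\sqrt m$.

\textbf{Step 1.} As in \cite{Vershynin}, consider
\[
\sup_{h\in G-G}\Big\{\sqrt{2/\pi}\,|h|-\frac1m\sum_{i\le m}|\la a_i,h\ra|\Big\}.
\]
By symmetrization and contraction, its mean is at most $Cm^{-1/2}\E\|\gamma\|_K\le C\ell/\sqrt m$. It is a $(4/\sqrt m)$-Lipschitz function of $(a_1,\dots,a_m)$. So with overwhelming probability it is at most $C\ell/\sqrt m$.

Since $g\in G$, the definition of $p_j$ gives $\max_{i\le m}|\la a_i,p_j-g\ra|\le C\sigma$ with overwhelming probability. On both events, $|p_j-g|\le C\ell/\sqrt m$. We condition on such a $p_j$.

\textbf{Step 2.} Put $b(a)=q(a)-\la p_j,a\ra$. We always have $|b(a)|\le4|a|+4\ell$. By Lemma~\ref{lem:scale}(iii) and Step 1, $|b(a)|\le\beta$ with overwhelming probability. Let $b^\circ=b\,\mathbf 1\{|b|\le\beta\}$. By Cauchy--Schwarz, $|\E[(b-b^\circ)(a)a]|\le1/n$. Since $g^*-p_j=\E[b(a)a]$, it follows that
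\begin{equation}\label{inball}
|g^*-p_j|\le\beta+1/n\le2\beta .
\end{equation}

Let $\Xi=\sum_{i=m+1}^{2m}\big(b^\circ(a_i)a_i-\E[b^\circ(a)a]\big)$. For any seminorm $\cN'\le|\cdot|$ and any $\lambda>0$, symmetrization, contraction and Gaussian concentration give
\[
\E e^{\lambda\cN'(\Xi)}\le\E e^{2\lambda\beta\sqrt m\,\cN'(\gamma)}
\le\exp\big(2\lambda\beta\sqrt m\,\E\,\cN'(\gamma)+2\lambda^2\beta^2m\big).
\]
With overwhelming probability no $b(a_i)$ is truncated, and
\[
\cN'(\tilde g_j-g^*)\le\frac{C\beta}{\sqrt m}\big(\E\,\cN'(\gamma)+\sqrt\ell\big)+\frac1n .
\]
Taking $\cN'=\cN$ and $\cN'=|\cdot|$, we get
\begin{equation}\label{linear}
\cN(\tilde g_j-g^*)\le C\ell^2/m,\qquad |\tilde g_j-g^*|\le C\ell^2\sqrt n/m .
\end{equation}

\textbf{Step 3.} By \eqref{inball}, $g^*$ is feasible in the definition of $\hat g_j$. Hence $|\hat g_j-g^*|\le4\beta$ and $\cN(\hat g_j-g^*)\le2\cN(\tilde g_j-g^*)$. With \eqref{linear} and the triangle inequality, this proves \eqref{check} for $1\le j\le J+1$. For $j=0$, use $|\hat g_0|\le2+2C_1\ell^{3/2}$. \qed
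\end{proof}

\begin{lemma}\label{lem:est}
We have $\cN(v)\le C\ell^2$ and $\E|v|^2\le C\ell^4$. Moreover, for every $u\in K$,
\begin{equation}\label{bias}
f(0)-f(u)\le\la\E v,-u\ra+C\ell\tau+2\omega|u| .
\end{equation}
\end{lemma}
\begin{proof}
The first bound is enforced by \eqref{check}. Since $J\le C\ell$ and $2^{-J}\le2\sigma^2$, the same condition gives $\E|v|^2\le C\ell^4(1+n\E\sigma^2)$. Lemma~\ref{lem:scale}(ii) now gives the second bound.

Next, $\sum_jD_j=\tilde g_J$, and the conditional mean of $\tilde g_J$ given Stage 1 is $g^*$. Therefore
\[
\E g^*-\E v=\E\sum_{j\le J+1}D_j\,\mathbf 1\{\text{\eqref{check} fails for }j\}.
\]
The bound $|q(a)|\le2|a|+4\ell$ shows that $\E(\sum_j|D_j|)^2$ is at most a fixed power of $n/\eps$. By Cauchy--Schwarz and Lemma~\ref{lem:rec}, $|\E g^*-\E v|\le\omega$. Hence $|\E v-\nabla f_\tau(0)|\le2\omega$ by Lemma~\ref{lem:scale}(i).

Finally, $f(0)\le f_\tau(0)$ by Jensen's inequality, and $f_\tau(u)\le f(u)+2\tau\E\|\gamma\|_K$. Convexity of $f_\tau$ gives \eqref{bias}. \qed
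\end{proof}

\subsection{Convergence}

We first compare the output of Algorithm~\ref{alg} with a point fixed in advance. The bound does not depend on $\psi$, which will be essential.

\begin{theorem}\label{th_weak}
Assume (A1), (A2) and \eqref{param}, with $\eps$ below a small absolute constant and $\alpha\in[\eps,1/2]$. Put $\Phi(x,y)=\varphi(x,y)+\psi(x)$. For every fixed $(x,y)\in\X^\alpha\times\Y^\alpha$, the idealized run of Algorithm~\ref{alg} satisfies
\[
\E\big[\Phi(\bar x,y)-\Phi(x,\bar y)\big]\le\eps .
\]
\end{theorem}
\begin{proof}
Consider the first player. Write $f_t=\varphi(\cdot,y_t,\xi_t)$ and
\[
b_t=\la\nabla d(x_t),x_t-x\ra=V_{x_t}(x)+d(x_t)-d(x).
\]
The optimality condition for $x_{t+1}$ and the three-point identity give
\begin{multline*}
\eta\big(\la v_t^x,x_{t+1}-x\ra+\psi(x_{t+1})-\psi(x)+\kappa b_{t+1}\big)\\
\le V_{x_t}(x)-V_{x_{t+1}}(x)-V_{x_t}(x_{t+1}).
\end{multline*}
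Let $v_t$ be the estimate in local coordinates at $x_t$. By Lemma~\ref{lem:est}, $\cN(\eta v_t)\le c/\ell^3$. Fenchel's inequality and Lemma~\ref{lem:bern} then give
\[
\eta\la v_t^x,x_t-x_{t+1}\ra-V_{x_t}(x_{t+1})\le\Lambda(-\eta v_t)\le C\ell^4\eta^2|v_t|^2 .
\]
Add these two inequalities and sum over $t$. Since $V_{x_1}(x)=d(x)\le n\ell$,
\begin{equation}\label{regret}
\E\sum_{t=1}^T\big(\la v_t^x,x_t-x\ra+\psi(x_{t+1})-\psi(x)+\kappa b_{t+1}\big)
\le\frac{n\ell}\eta+C\eta\ell^8T .
\end{equation}

Apply \eqref{bias} conditionally on the past and on $\xi_t$, and bound $|x-x_t|_{x_t}$ by \eqref{dist}. As $\kappa=8\omega$, we get
\[
\E[f_t(x_t)-f_t(x)]\le\E\big[\la v_t^x,x_t-x\ra+\kappa b_t\big]+C\ell\tau+3n\kappa .
\]
We have $b_1=0$ and $b_{T+1}\ge-n$, so the terms $\kappa b_{t+1}$ in \eqref{regret} absorb the terms $\kappa b_t$. Thus
\[
\frac1T\,\E\sum_{t=1}^T\big(f_t(x_t)-f_t(x)+\psi(x_{t+1})-\psi(x)\big)
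\le\frac{n\ell}{\eta T}+C\eta\ell^8+C\ell\tau+4n\kappa\le\frac\eps4 .
\]

The same bound, without $\psi$, holds for the second player. Adding the two bounds and using the independence of $\xi_t$ from $(x_t,y_t)$, we obtain
\[
\frac1T\,\E\sum_{t=1}^T\big(\varphi(x_t,y)-\varphi(x,y_t)+\psi(x_{t+1})-\psi(x)\big)\le\frac\eps2 .
\]
Replacing $(x_t,y_t)$ by $(x_{t+1},y_{t+1})$ changes the left side by at most $2/T$. Jensen's inequality completes the proof. \qed
\end{proof}

We can now prove the main theorem, in which the maximum over the opponent's points is inside the expectation.

\begin{theorem}\label{th_main}
Let $\X,\Y$ be convex bodies of dimension at most $n$, where $n\ge2$. Let $0<\eps\le1/2$ and $\ell=\log(n/\eps)$. Assume (A1) and (A2) with
\[
|\delta|\le\frac{c\,\eps^2}{n\ell^8}.
\]
There is a randomized method that makes at most $Cn\ell^{14}/\eps^2$ oracle calls, all in $\X\times\Y$, and returns $(\hat x,\hat y)\in\X\times\Y$ with $\E\,\eps_{sad}(\hat x,\hat y)\le\eps$.
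\end{theorem}
\begin{proof}
Put $\alpha=\eps/8$, $\eps'=c'\eps/\ell$ and $\lambda_s=2^s\eps'/(12n)^2$. Let $S$ be the first index with $\lambda_S\ge1/(\alpha^2\eps')$. For a small absolute constant $c'$, we have $S\le C\ell$ and $(2S+1)\eps'\le\eps/8$. The noise satisfies \eqref{param} with $\eps'$ in place of $\eps$.

Start from $\hat x_0=0$. For $s=1,\dots,S$, run Algorithm~\ref{alg} with accuracy $\eps'$ and
\[
\psi(x)=\lambda_s|x-\hat x_{s-1}|_0^2,
\]
where $|\cdot|_0$ is the local norm at the barycenter of $\X$. Let $\hat x_s$ be the output $\bar x$, and put $\hat x=\hat x_S$. Obtain $\hat y$ in the same way with the players exchanged.

\textbf{Step 1: the idealized run.}
Let $F(x)=\max_{y\in\Y^\alpha}\varphi(x,y)$, and let $x_0^*$ minimize $F$ on $\X^\alpha$. For $s\ge1$, let $(x_s^*,y_s^*)$ be a saddle point on $\X^\alpha\times\Y^\alpha$ of the function $\Phi$ used in run $s$. This point is determined before run $s$ starts. By strong convexity,
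\[
\Phi(\bar x,y_s^*)-\Phi(x_s^*,\bar y)\ge\Phi(\bar x,y_s^*)-\Phi(x_s^*,y_s^*)
\ge\lambda_s|\bar x-x_s^*|_0^2 .
\]
Theorem~\ref{th_weak}, applied conditionally on the earlier runs, gives
\begin{equation}\label{close}
\lambda_s\E|\hat x_s-x_s^*|_0^2\le\eps' .
\end{equation}
This also holds for $s=0$, since $|x_0^*|_0\le12n$ by \eqref{dist}.

The point $x_s^*$ minimizes $F+\psi$ on $\X^\alpha$. Comparing it with $x_{s-1}^*$ and using \eqref{close}, we get
\[
\E F(x_s^*)\le\E F(x_{s-1}^*)+\lambda_s\E|x_{s-1}^*-\hat x_{s-1}|_0^2
\le\E F(x_{s-1}^*)+2\eps' .
\]
The function $F$ is convex on $\X$ with values in $[0,1]$. By \eqref{local}, $\X$ contains the $|\cdot|_0$-ball of radius $\alpha$ around each point of $\X^\alpha$. So $F$ is $(1/\alpha)$-Lipschitz on $\X^\alpha$. By \eqref{close}, $\E|\hat x_S-x_S^*|_0\le\alpha\eps'$. Hence
\[
\E F(\hat x)\le F(x_0^*)+(2S+1)\eps'\le F(x_0^*)+\eps/8 .
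\]

The symmetric bound holds for $\hat y$. By the minimax theorem, the expected gap on $\X^\alpha\times\Y^\alpha$ is at most $\eps/4$. Concavity gives $\varphi(\hat x,(1-\alpha)y)\ge\varphi(\hat x,y)-\alpha$, and likewise for the other player. So the expected gap on $\X\times\Y$ is at most $\eps/4+2\alpha=\eps/2$.

\textbf{Step 2: the real run.}
The real method stops and returns $(0,0)$ as soon as it would query a point outside $K/2$, in the current local coordinates, or exceed its budget. Until then it coincides with the idealized run. The gap is always at most $1$, so it remains to bound the probability of stopping by $\eps/2$.

The procedure $\mathrm{Grad}$ is invoked $Q=4ST$ times, where $n/\eps^2\le Q\le Cn\ell^{12}/\eps^2$. Every query point $w$ satisfies $\|w\|_K\le C\tau\sqrt\ell\,\max\|\pm a\|_K$, with the maximum over the Gaussian vectors drawn in that invocation. To leave $K/2$, one of them must have $\|\pm a\|_K\ge c\ell^{3/2}$. By \eqref{local} and concentration, this has probability at most $e^{-c\ell^3}$ for each vector. Only polynomially many vectors are drawn, so the total probability is at most $\eps/4$.

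The bounds \eqref{cost} for different invocations are independent, with mean at most $C\ell^2$ and variance at most $Cn$. By Chebyshev's inequality, their sum exceeds a large constant times $Q\ell^2$ with probability at most $n/Q\le\eps/4$. A budget of $Cn\ell^{14}/\eps^2$ therefore suffices. \qed
\end{proof}

Rescaling and taking a dummy second player gives a result on approximately convex functions.

\begin{corollary}
Let $f:K\to[0,M]$ be continuous and convex on a known convex body in $\R^n$, $n\ge2$, and let $0<\eps\le M/2$. Suppose that we can evaluate a function $\tilde f$ on $K$ with
\[
|\tilde f-f|\le\frac{c\,\eps^2}{Mn\log^8(nM/\eps)}.
\]
Then $\widetilde O(nM^2/\eps^2)$ evaluations suffice to find $\hat x$ with $\E f(\hat x)-\min_Kf\le\eps$.
\end{corollary}

\subsection{Optimality}\label{sec:opt}

Zhang, Zhang, Qi and Lin \cite{Zhang} consider convex functions with an absolute Lipschitz constant on the Euclidean unit ball. For $n$ above and $\eps$ below absolute constants, they prove that finding an $\eps$-solution with probability $1/2$ requires $cnk/\log k$ exact values, where $k=\min\{n,\eps^{-2}\}$. So the number of calls in Theorem~\ref{th_main} is optimal up to logarithms for $\eps\ge n^{-1/2}$.

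The following elementary example shows that the factor $1/n$ in the noise level is also necessary, up to logarithms, for any polynomial budget.

\begin{proposition}\label{prop}
Let $0<\eps\le1/4$, $k=\lceil\log_2(4N+4)\rceil$ and $n\ge4k$. Let $K=\{x\in\R^n:x\ge0,\ \sum_ix_i\le1\}$. For every randomized method with $N$ queries in $K$, there are a convex $f:K\to[0,1]$ and a noise function with $|\delta|\le8\eps k/n$ on which the expected error exceeds $\eps$.
\end{proposition}
\begin{proof}
For a uniformly random set $A$ of $k$ coordinates, let $f(x)=4\eps(1-k\min_{i\in A}x_i)$. This function is convex, and its minimum on $K$ is $0$. The oracle answers $4\eps$ when $\min_{i\in A}x_i\le2/n$, and answers $f(x)$ otherwise. Its error is at most $8\eps k/n$.

A point of $K$ has at most $n/2$ coordinates above $2/n$. For a fixed point, these include all of $A$ with probability at most $2^{-k}$. Fix the random seed and run the method with all answers equal to $4\eps$. With probability at least $3/4$, its $N$ queries and its output all satisfy $\min_{i\in A}x_i\le2/n$. In that case this is the true run, and the error is at least $4\eps(1-2k/n)\ge2\eps$. Averaging over the seed and over $A$ proves the claim. \qed
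\end{proof}

\section{Possible generalizations}

Three questions remain open here. First, the noise levels in Theorem~\ref{th_main} and Proposition~\ref{prop} differ by a factor $\eps$, apart from logarithms. We do not know whether noise $\eps/n$ can be tolerated with $\widetilde O(n/\eps^2)$ calls. Second, a polynomial-time version of the method would need a computable substitute for the seminorm of Lemma~\ref{lem:bern}. Third, we assume that every realization is bounded and convex-concave, while \cite{BSG} uses a second-moment condition on the gradients. It would be useful to weaken (A1) in that direction.

\appendix
\section{General facts}

\noindent\textbf{Fact A} (\cite[Theorem 1.5 and Corollary 1.6]{BK}; the upper bound is due to Eldan and Lehec).
Let $X$ be isotropic and log-concave in $\R^n$, $n\ge2$. Let $\|\cdot\|:\R^n\to[0,\infty)$ be convex and positively homogeneous. Then
\[
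\frac c{\log n}\,\E\|\gamma\|\le\E\|X\|\le C\log n\cdot\E\|\gamma\| .
\]

\noindent\textbf{Fact B} (the slicing theorem \cite{KL}; see \cite{BGVV} for the passage from bodies to measures).
An isotropic log-concave density on $\R^k$ is bounded by $e^{Ck}$.

\medskip\noindent\textbf{Fact C} (see \cite{BGVV}).
Marginals of log-concave functions are log-concave (Pr\'ekopa). By Borell's lemma, there is an absolute constant $c_0>0$ such that every isotropic log-concave measure satisfies $\Lambda(u)\le C|u|^2$ for $|u|\le c_0$. A convex body in $\R^n$ with barycenter $0$ satisfies $-K\subset nK$.

\medskip\noindent\textbf{Fact D} (see \cite{LT}).
If $h$ is $L$-Lipschitz, then $\E e^{\lambda(h(\gamma)-\E h(\gamma))}\le e^{\lambda^2L^2/2}$. If a symmetric convex set $P$ has Gaussian measure at least $3/4$, then $\PP(\gamma\notin tP)\le e^{-ct^2}$ for $t\ge1$.

We also use two contraction principles for independent random signs $r_i$. First, for every bounded set $H$,
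\[
\E\sup_{h\in H}\sum_ir_i|\la x_i,h\ra|\le\E\sup_{h\in H}\sum_ir_i\la x_i,h\ra .
\]
Second, if $\Psi$ is convex and $|b_i|\le\beta$, then
\[
\E\Psi\Big(\sum_ir_ib_ix_i\Big)\le\E\Psi\Big(\beta\sum_ir_ix_i\Big).
\]

\end{document}
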